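\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}

\title{Worst-Node Infeasibility of the Fixed-Point\\ Augmented Lagrangian Method on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study, in the maximum norm, the last iterate of the fixed-point Augmented Lagrangian Method (ALM) of Zhang and Zavlanos on network problems with $p$ nodes and separable convex, possibly nonsmooth, costs. We show that after $K$ exact iterations the largest constraint violation has worst-case order $\sqrt{\min\{K,\log p\}}/K$. Existing theory gives $\sqrt p/K$ and $1/\sqrt K$. We then allow persistent errors. At relative accuracy $1/N$ they are amplified by a factor of order at most $\sqrt{\log N\log(pN)}$, and this order is attained when $\log_2^2p\le N\le p$. Finally, we show that the rounding mode decides whether the projection that guards against overflow ever acts. With rounding toward zero and accurate subproblem solutions, it never does. With two's complement truncation it can act, and it can then concentrate the round-off of the whole network in one constraint.
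\end{abstract}

\section{Introduction}
\label{sec:intro}
A fixed-point processor limits the range and the round-off of each register separately. The data that a designer has about an embedded optimization algorithm are therefore bounds in the maximum norm. The specification often has the same form: in a communication or power network, flow must balance to a given tolerance at every node.

Zhang and Zavlanos \cite{zz} developed a fixed-point Augmented Lagrangian Method (ALM) for the convex problem
\begin{equation}
\label{pb}
\min\; f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal X,
\end{equation}
where $A\in\mathbb R^{p\times n}$. It prevents overflow by projecting the multipliers onto a box, and it is illustrated on network utility maximization. Its guarantees concern the average of the iterates in the Euclidean norm, and they grow linearly with $p$ when expressed through the range and round-off of one register. We ask what this method does at a single node of a large network. How fast does the largest imbalance of the current iterate decay, how much round-off does it tolerate, and does the projection ever act?

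Analyses of inexact and fixed-point first-order methods \cite{zz,jerez,patrinos,nedelcu} are Euclidean, as are recent nonergodic analyses of ALM such as \cite{sgw}. For exact ALM, proximal point theory \cite{rock,bl,guler} bounds the residual after $K$ iterations by a multiple of $\|\lambda^\star\|_2/K$, where $\lambda^\star$ is an optimal multiplier. This is $\sqrt p/K$ when the entries of $\lambda^\star$ are of order one. On networks the multiplier update is also nonexpansive in the maximum norm. The theorem of Cominetti, Soto and Vaisman \cite{csv} then gives the rate $1/\sqrt K$, which is optimal for general nonexpansive maps \cite{bravo}. Better estimates are known for the continuous-time dual flow in two special cases. For quadratic costs without capacities the flow is linear, and Stein's analyticity theorem \cite{stein}, with the sector found by Liskevich and Perelmuter \cite{lp}, gives $\sqrt{\log p}/t$ at time $t$. For homogeneous dual gradients of degree other than one, scaling gives $1/t$ \cite{bc81,hm}. Neither argument covers general costs and capacities. A dimension-free rate $1/K$ can also be obtained by averaging the output or by anchoring the iteration \cite{ss}, but this says nothing about the iterates of ALM itself.

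We determine the worst case for all separable convex costs. If $\|\lambda^\star\|_\infty\le M$ and $\rho$ is the penalty parameter, the largest possible value of $\|Ax_K-b\|_\infty$ on a network with $p$ nodes is
\[
\Theta\Big(\frac{M\sqrt{\min\{K,\log p\}}}{\rho K}\Big)
\]
(Theorems~\ref{thm:exact} and \ref{thm:lower}). Thus nonsmooth costs and capacities are, up to a constant, no worse than quadratic costs. Without the network structure the factor $\sqrt p$ is unavoidable. The rate survives persistent errors, and we find the order of the largest tolerable error over a wide range of accuracies (Theorems~\ref{thm:errors} and \ref{thm:lower}). We also show that the role of the projection depends on the rounding mode (Theorems~\ref{thm:word} and \ref{thm:trunc}). The main new tool is a dissipation inequality for the amount by which the future of each multiplier exceeds a concave barrier. It replaces the complex-time arguments of the linear theory.

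Section~\ref{sec:prelim} states the assumptions and the algorithm. Section~\ref{sec:conv} proves the upper bounds, and Section~\ref{sec:fp} treats rounding and overflow. Section~\ref{sec:ex} gives the matching examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
Inequalities, maxima and positive parts $(\cdot)_+$ of vectors are taken entrywise, and $\one$ is the vector of ones. Throughout,
\[
\ell=\sqrt{\max\{3,\ln p\}} .
\]
We consider network problems in the following sense.

\begin{assumption}
\label{as:net}
The set $\mathcal X$ is a compact box and $f(x)=\sum_jf_j(x_j)$, where each $f_j$ is convex and continuous. Each column of $A$ has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry.
\end{assumption}

Rows of $A$ are nodes and columns are arcs. The network utility maximization problem of \cite{zz} has this form. For $t\ge0$ let
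\[
L_t(x;\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\tfrac t2\|Ax-b\|_2^2,\qquad
\Phi_t(\lambda)=\min_{x\in\mathcal X}L_t(x;\lambda).
\]
For $t>0$ the function $\Phi_t$ is concave and differentiable, its gradient is $Ax-b$ at any minimizer $x$, and \cite{rock}
\begin{equation}
\label{eq:moreau}
\Phi_t(\lambda)=\max_\mu\big\{\Phi_0(\mu)-\tfrac1{2t}\|\mu-\lambda\|_2^2\big\}.
\end{equation}

\begin{assumption}
\label{as:mult}
The dual function $\Phi_0$ has a maximizer $\lambda^\star$ with $\|\lambda^\star\|_\infty\le M$, where $M>0$, and $D=[-2M,2M]^p$.
\end{assumption}

Both assumptions are in force unless we say otherwise. Algorithm~\ref{alg} is the method of \cite{zz}, including its step size $\rho/2$, started at zero.

\begin{algorithm}[h]
\caption{Projected inexact ALM \cite{zz}}
\label{alg}
\begin{algorithmic}[1]
\Require $\lambda_0=0$
\For{$k=0,1,2,\dots$}
\State find $\tilde x_k\in\mathcal X$ with $L_\rho(\tilde x_k;\lambda_k)\le\Phi_\rho(\lambda_k)+B_{in}$
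\State $\lambda_{k+1}=\Pi_D[\lambda_k+\frac\rho2(A\tilde x_k-b+\epsilon^k_{out})]$
\EndFor
\end{algorithmic}
\end{algorithm}

By line 2, $\tilde x_k$ is $B_{in}$-optimal for problem \eqref{pb} with $b$ replaced by $A\tilde x_k$ \cite{everett}. A bound on $\|A\tilde x_k-b\|_\infty$ is therefore a complete backward error statement: the iterate solves the problem for supplies that are close to $b$ at every node.

Let $x_k^\star$ be an exact minimizer in line 2, and define
\[
r_k=Ax_k^\star-b,\qquad \mu_k=\lambda_k+\rho r_k,\qquad w_{k+1}=\lambda_k+\tfrac\rho2r_k,\qquad w_0=0.
\]
The point $x_k^\star$ also minimizes $L_0(\cdot\,;\mu_k)$ and $L_{\rho/2}(\cdot\,;w_{k+1})$, because the three optimality conditions coincide there. Hence $r_k$ is a supergradient of $\Phi_0$ at $\mu_k$, and $r_k=\nabla\Phi_{\rho/2}(w_{k+1})$. Moreover, $L_\rho(x;\lambda_k)$ differs by a constant from $L_0(x;\mu_k)+\frac\rho2\|A(x-x_k^\star)\|_2^2$, so
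\begin{equation}
\label{eq:inner}
\|A(\tilde x_k-x_k^\star)\|_2\le\sqrt{2B_{in}/\rho}.
\end{equation}

The network structure enters only through the next inequality. It is known as translation submodularity in discrete convex analysis \cite{murota}, and it underlies the theory of completely accretive operators \cite{bc91}. We prove it, and the maximum principle that it implies, for completeness.

\begin{lemma}
\label{lem:exchange}
(Exchange Inequality) Let $G=-\Phi_t$ with $t\ge0$. For $y,w\in\mathbb R^p$, $c\ge0$ and $\delta=(w-y-c\one)_+$,
\begin{equation}
\label{eq:exchange}
G(y+\delta)+G(w-\delta)\le G(y)+G(w).
\end{equation}
The same holds for the function $y\mapsto G(-y)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a linear form of the type $y_i-y_j$ or $\pm y_i$. The function $(\cdot-c)_+$ is nondecreasing, $1$-Lipschitz and zero at zero. Thus $\sigma(\delta)$ lies between $0$ and $\sigma(w-y)$, and every convex function of $\sigma$ satisfies \eqref{eq:exchange}. By Assumption~\ref{as:net}, $-\Phi_0$ is a sum of such functions. For $t>0$, so is $-\Phi_0(\mu)+\frac1{2t}\|\mu-\lambda\|_2^2$ as a function of $(\mu,\lambda)\in\mathbb R^{2p}$. Apply \eqref{eq:exchange} to it at $(\mu_y,y)$ and $(\mu_w,w)$, where $\mu_y,\mu_w$ are the maximizers in \eqref{eq:moreau}, and bound the left side from below by \eqref{eq:moreau}. The argument is unchanged when the variables change sign.
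\end{proof}

Because of the last statement, each one-sided estimate below also holds with the signs reversed. We prove only one side.

\begin{lemma}
\label{lem:max}
(Maximum Principle) If $\|\lambda_k-\lambda^\star\|_\infty\le M$, then $\|\mu_k-\lambda^\star\|_\infty\le M$.
\end{lemma}

\begin{proof}
Let $G=-\Phi_0$ and $\delta=(\mu_k-\lambda^\star-M\one)_+$. Since $\lambda^\star$ minimizes $G$, \eqref{eq:exchange} gives $0\ge G(\mu_k-\delta)-G(\mu_k)\ge\langle r_k,\delta\rangle$. On the support of $\delta$ we have $\rho r_k=\mu_k-\lambda_k\ge\delta$. Hence $\delta=0$.
\end{proof}

\section{Convergence Analysis}
\label{sec:conv}
Fix $K\ge1$. We measure the errors entry by entry.

\begin{assumption}
\label{as:err}
For $0\le k\le K$ we have $\|A(\tilde x_k-x_k^\star)\|_\infty+\|\epsilon_{out}^k\|_\infty\le B$ and $\|\lambda_k-\lambda^\star\|_\infty\le M$. The projection is inactive in the computation of $\lambda_1,\dots,\lambda_K$.
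\end{assumption}

Without errors this holds with $B=0$ by Lemma~\ref{lem:max}, since $w_{k+1}$ is the midpoint of $\lambda_k$ and $\mu_k$. In Section~\ref{sec:fp} we verify it under rounding.

Let $F=-\frac\rho2\Phi_{\rho/2}$, $\beta=\rho B/2$ and $\Omega=2M$. The convex function $F$ satisfies \eqref{eq:exchange}. For $k\ge1$ let $v_k=-\nabla F(w_k)=\frac\rho2r_{k-1}$. Since $w_k-w_{k-1}-v_k=\lambda_{k-1}-w_{k-1}$, Assumption~\ref{as:err} and Lemma~\ref{lem:max} give
\begin{equation}
\label{eq:dyn}
\|w_k-w_{k-1}-v_k\|_\infty\le\beta,\qquad \|w_t-w_s\|_\infty\le\Omega
\end{equation}
for $1\le k\le K+1$ and $0\le s,t\le K+1$. Our task is to bound the last increment $w_{K+1}-w_K$.

\subsection{Barrier Inequality}
Given slopes $\gamma_1\ge\gamma_2\ge\dots\ge0$, define the concave barrier $g(h)=\gamma_1+\dots+\gamma_h$, with $g(0)=0$. Let $\kappa_m=\min_{1\le h\le m}(\gamma_h-\gamma_{h+1})$ and $\kappa_0=0$. The \emph{excess} at time $s\in\{0,\dots,K\}$ is the vector
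\[
e_s=\max_{0\le h\le K+1-s}\big(w_{s+h}-w_s-g(h)\one\big).
\]
We have $0\le e_s\le\Omega\one$ and $w_{K+1}-w_K\le\gamma_1\one+e_K$. The next lemma shows that the curvature of the barrier dissipates the excess.

\begin{lemma}
\label{lem:barrier}
(Barrier Inequality) Let Assumption~\ref{as:err} hold. Let $1\le s\le K$, $c\ge0$ and $E=(e_s-c\one)_+$, and let $m_i$ be the smallest $h$ that attains $e_{s,i}$. Then
\begin{equation}
\label{eq:barrier}
\langle E,e_{s-1}-e_s\rangle\ge\sum_{i=1}^p\Big(\max\big\{\tfrac43\sqrt{\kappa_{m_i}}\,E_i^{3/2},\ \kappa_{m_i}E_i\big\}-2\beta E_i\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $1\le h\le K+1-s$ define the running maximum and its increments by
\[
z_0=0,\qquad z_h=\max\{z_{h-1},\ w_{s+h}-w_s-(g(h)+c)\one\},\qquad \delta_h=z_h-z_{h-1}.
\]
Then $z_{h,i}=E_i$ for $h\ge m_i$. Also $\delta_h=(w_{s+h}-(w_s+z_{h-1})-(g(h)+c)\one)_+$, so \eqref{eq:exchange} and convexity give
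\[
F(w_s+z_{h-1})-F(w_s+z_h)\ge F(w_{s+h}-\delta_h)-F(w_{s+h})\ge\langle v_{s+h},\delta_h\rangle .
\]
Summing over $h$ and using convexity again, we obtain
\begin{equation}
\label{eq:chain}
\sum_h\langle v_{s+h},\delta_h\rangle\le F(w_s)-F(w_s+E)\le\langle v_s,E\rangle .
\end{equation}

We now estimate both ends of \eqref{eq:chain} node by node. If $\delta_{h,i}>0$, then $z_{h,i}=w_{s+h,i}-w_{s,i}-g(h)-c$, while $z_{h-1,i}\ge w_{s+h-1,i}-w_{s,i}-g(h-1)-c$. Subtracting and using \eqref{eq:dyn},
\[
v_{s+h,i}\ge\delta_{h,i}+\gamma_h-\beta .
\]
Next, the choice $h=m_i+1$ in the definition of $e_{s-1,i}$ gives
\[
e_{s-1,i}-e_{s,i}\ge w_{s,i}-w_{s-1,i}-\gamma_{m_i+1}\ge v_{s,i}-\gamma_{m_i+1}-\beta .
\]
Since $\sum_{h\le m_i}\delta_{h,i}=E_i$, these two estimates and \eqref{eq:chain} yield
\[
\langle E,e_{s-1}-e_s\rangle\ge\sum_i\Big(\sum_{h=1}^{m_i}\delta_{h,i}(\delta_{h,i}+\gamma_h-\gamma_{m_i+1})-2\beta E_i\Big).
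\]
Fix a node and drop its index. We have $\gamma_h-\gamma_{m+1}\ge\kappa_m(m+1-h)$ and $\sum_{h=1}^m(m+1-h)\delta_h=\sum_{h=1}^mz_h$. The inner sum is therefore at least $\sum_{h=1}^m(\delta_h^2+\kappa_mz_h)$. This is at least $\kappa_mE$, and it is also at least
\[
2\sqrt{\kappa_m}\sum_{h=1}^m\sqrt{z_h}\,\delta_h\ge2\sqrt{\kappa_m}\int_0^E\sqrt z\,dz=\tfrac43\sqrt{\kappa_m}\,E^{3/2}.\qedhere
\]
\end{proof}

The proof borrows from regularity theory. Comparing increments with a concave function is the idea of the Ishii--Lions method \cite{il}, truncation at a level $c$ is De Giorgi's, and the last estimate is the Modica--Mortola trick. That a maximum over time does not increase the energy was shown for several gradient flows in \cite{bes}.

\subsection{Primal Infeasibility without Errors}
For $\eta>0$ we use the \emph{parabolic barrier}
\begin{equation}
\label{eq:parabola}
\gamma_h=(\eta-\kappa(h-1))_+,\qquad \kappa=\frac{\eta^2}{2\Omega}.
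\end{equation}

\begin{lemma}
\label{lem:norm}
Let Assumption~\ref{as:err} hold. For the barrier \eqref{eq:parabola} and $q>2$, let $X_s=\|e_s\|_q$. If $1\le s\le K$ and $X_s>0$, then
\begin{equation}
\label{eq:norm}
X_{s-1}-X_s\ge\max\big\{\sqrt{\pi\kappa X_s/q},\ \kappa\big\}-2p^{1/q}\beta .
\end{equation}
\end{lemma}

\begin{proof}
If $\kappa m\ge\eta$, then $g(m)\ge\int_0^m(\eta-\kappa t)_+\,dt=\Omega$. So $e_{s,i}>0$ implies $\kappa m_i<\eta$, and hence $\kappa_{m_i}=\kappa$. Multiply \eqref{eq:barrier} by $c^{q-3}$ and integrate over $c>0$, using
\[
\int_0^\infty(e-c)_+^t\,c^{q-3}\,dc=\frac{\Gamma(t+1)\Gamma(q-2)}{\Gamma(q-1+t)}\,e^{q-2+t}\qquad(e\ge0)
\]
for $t=1$ and $t=3/2$. This gives
\[
\sum_ie_{s,i}^{q-1}(e_{s-1,i}-e_{s,i})\ge
\max\Big\{\frac{\sqrt{\pi\kappa}\,\Gamma(q)}{\Gamma(q+\frac12)}\sum_ie_{s,i}^{q-1/2},\ \kappa\sum_ie_{s,i}^{q-1}\Big\}-2\beta\sum_ie_{s,i}^{q-1}.
\]
By H\"older's inequality, the left side is at most $X_s^{q-1}(X_{s-1}-X_s)$, and $\sum_ie_{s,i}^{q-1}\le p^{1/q}X_s^{q-1}$. Moreover, $\sum_ie_{s,i}^t\ge X_s^t$ for $0<t\le q$, and $\Gamma(q+\frac12)\le\sqrt q\,\Gamma(q)$ by log-convexity. Division by $X_s^{q-1}$ gives \eqref{eq:norm}.
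\end{proof}

When $\beta=0$, inequality \eqref{eq:norm} forces the excess to vanish after finitely many steps.

\begin{theorem}
\label{thm:exact}
(Worst-Node Infeasibility) If $B_{in}=0$ and $\epsilon_{out}^k=0$ for all $k$, then for every $K\ge1$,
\[
\|A\tilde x_K-b\|_\infty\le\frac{14\,M\min\{\ell,\sqrt K\}}{\rho K}.
\]
\end{theorem}

\begin{proof}
Use the barrier \eqref{eq:parabola} and suppose that $e_K\ne0$. By backward induction, \eqref{eq:norm} then holds with $\beta=0$ for $s=K,\dots,1$. We derive two upper bounds on $\eta$.

First, $p^{1/q}\Omega\ge X_0\ge\|e_K\|_\infty+K\kappa$. Letting $q\to\infty$ gives $K\kappa<\Omega$, that is, $\eta<\Omega\sqrt{2/K}$.

Second, take $q=\ell^2$, so that $p^{1/q}\le3$, and let $a=\sqrt{\pi\kappa}/\ell$. We have $\sqrt{X_{K-1}}\ge\sqrt\kappa\ge0.8a$. Whenever $\sqrt{X_s}\ge0.8a$,
\[
X_{s-1}\ge X_s+a\sqrt{X_s}\ge(\sqrt{X_s}+0.4a)^2 .
\]
Hence $\sqrt{3\Omega}\ge\sqrt{X_0}>0.4aK$, which gives $\eta<2.5\sqrt{6/\pi}\,\ell\Omega/K<3.5\,\ell\Omega/K$.

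The choice $\eta=3.5\,\Omega\min\{\ell,\sqrt K\}/K$ violates one of the two bounds. For this choice $e_K=0$, so $\frac\rho2r_K=w_{K+1}-w_K\le\eta\one$. Substituting $\Omega=2M$ completes the proof.
\end{proof}

Only subgradient inequalities were used for $F$. The proof therefore also covers the classical step size $\rho$, with $F=-\rho\Phi_0$ and $w_k=\lambda_k$, and the constant is then $7$.

\subsection{Primal Infeasibility with Errors}
Errors act on every time scale between one step and the whole run. To absorb them we add to the barrier a curvature proportional to $1/h$. Below, $C$ denotes absolute constants whose value may change from line to line.

\begin{theorem}
\label{thm:errors}
(Error Tolerance) There is an absolute constant $C$ with the following property. Let Assumption~\ref{as:err} hold and let $N\ge\ell^2$. If
\begin{equation}
\label{eq:tol}
K\ge C\ell N\qquad\text{and}\qquad B\le\frac{M}{\rho N\sqrt{\ln N\,(\ell^2+\ln N)}},
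\end{equation}
then $\|A\tilde x_K-b\|_\infty\le CM/(\rho N)$.
\end{theorem}

\begin{proof}
Let $J=\ln N\ge1$ and $q=\ell^2+J\ge4$. Measure $w_k$, $v_k$ and $\beta$ in units of $2M/N$, so that $\Omega=N$. Since $\beta$ is only an upper bound in \eqref{eq:dyn}, we may take $\beta=1/\sqrt{Jq}$. It suffices to prove $w_{K+1}-w_K\le C\one$. Indeed, \eqref{eq:dyn} then bounds $v_{K+1}$, hence $r_K$, and $A\tilde x_K-b$ is within $B$ of $r_K$.

\emph{Step 1: reduction of the range.} Apply Lemma~\ref{lem:norm} with $\eta=1$ and exponent $\ell^2$, and let $a^2=\pi/(2N\ell^2)$. If $\sqrt{X_s}\ge\max\{a,12\beta/a\}$, then
\[
X_{s-1}\ge X_s+\tfrac a2\sqrt{X_s}\ge(\sqrt{X_s}+a/5)^2 .
\]
As $X_0\le3N$, backward induction shows that $X_s\le\max\{a^2,144\beta^2/a^2\}$ for $s\ge s_0$, where $s_0=\lceil5\sqrt{3N}/a\rceil\le C\ell N$. Define
\[
H=\frac{100N\ell^2}{Jq}.
\]
Since $1\le Jq/\ell^2\le J+J^2/3\le N$, we have $100\le H\le100N$, and $X_s\le H$ for $s\ge s_0$. The barrier satisfies $g(h)\le h$, so
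\begin{equation}
\label{eq:step1}
w_t-w_s\le(t-s+H)\one\qquad(s_0\le s\le t\le K+1).
\end{equation}

\emph{Step 2: a family of barriers.} For each $\tau\ge0$ take the slopes
\[
\gamma_h=2+\tau+\sum_{h\le j\le H}\Big(\frac1{\sqrt H}+\frac3{2\sqrt{Jj}}\Big)^2 .
\]
Note that $\gamma_1\le\tau+4+\frac9{2J}(1+\ln H)\le\tau+C_0$ for an absolute constant $C_0$. Fix $s\ge s_0$ and a node. Write $e(\tau)$ for its excess and $m(\tau)$ for the smallest maximizer. The function $e$ is continuous and piecewise linear, with $e'=-m$ almost everywhere, and $m=0$ exactly where $e=0$. By \eqref{eq:step1},
\begin{equation}
\label{eq:em}
e+(1+\tau)m\le H.
\end{equation}
In particular, $e=0$ for $\tau\ge H$. Where $e>0$ we have $m\le H$, so $\sqrt{\kappa_m}=1/\sqrt H+3/(2\sqrt{Jm})$. The arithmetic--geometric mean inequality gives $2e^{3/2}\sqrt{q/m}+m/q\ge3e$, and therefore
\begin{equation}
\label{eq:diss}
\tfrac43\sqrt{\kappa_m}\,e^{3/2}-2\beta e\ge\frac4{3\sqrt H}\,e^{3/2}+\beta\Big(e-\frac mq\Big).
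\end{equation}
This also holds where $e=0$.

We integrate over $\tau\ge0$ with the weight $\phi(\tau)=(1+\tau)^q$. Integration by parts and \eqref{eq:em} give
\[
\int m\phi=e(0)+\int e\phi'\le H+q\int e\phi,
\qquad
\int e^{5/2}\phi\le\frac5{2q}\int e^{3/2}m(1+\tau)\phi\le\frac{5H}{2q}\int e^{3/2}\phi .
\]
By the Cauchy--Schwarz inequality, the second estimate implies $\int e^2\phi\le\sqrt{5H/(2q)}\int e^{3/2}\phi$. With $\omega=\sqrt q/(3H)$, the weighted integral of the right side of \eqref{eq:diss} is thus at least
\[
2\omega\int e^2\phi-\frac{\beta H}q\ \ge\ 2\omega\int e^2\phi-\omega H^2 .
\]

\emph{Step 3: decay.} Let $Z_s=\big(\int\|e_s(\tau)\|_2^2\,\phi\big)^{1/2}$. Integrating \eqref{eq:barrier} with $c=0$ and applying the Cauchy--Schwarz inequality to its left side, we get
\[
Z_s(Z_{s-1}-Z_s)\ge2\omega Z_s^2-\omega pH^2\qquad(s_0<s\le K).
\]
So $Z_s^2>pH^2$ implies $Z_{s-1}\ge(1+\omega)Z_s$. By \eqref{eq:em}, $Z_{s_0}^2\le pH^2(1+H)^{q+1}$. It follows that $Z_K^2\le pH^2$ as soon as
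\[
K-s_0\ge\frac{(q+1)\ln(1+H)}{2\ln(1+\omega)} .
\]
Since $1/\ln(1+\omega)\le1+1/\omega$, the right side is at most $C(qJ+\sqrt q\,JH)$. Here $qJ=\ell^2J+J^2\le2\ell N$, because $\ell,J\le\sqrt N$, and $\sqrt q\,JH=100N\ell^2/\sqrt q\le100\ell N$. Hence $K\ge C\ell N$ suffices.

Finally, suppose that $w_{K+1,i}-w_{K,i}\ge C_0+2+t$ for some $i$ and $t\ge0$. Then $e_{K,i}(\tau)\ge1$ on $[t,t+1]$, so
\[
(1+t)^q\le Z_K^2\le10^4pN^2\le10^4\exp(2q).
\]
Thus $t\le C$, which completes the proof.
\end{proof}

\section{Fixed-point Implementation}
\label{sec:fp}
Let the multipliers be stored on the grid $\Delta\mathbb Z^p$, with $M$ a multiple of $\Delta$. On a network the residual is formed by additions only, so we assume that the update is rounded once:
\begin{equation}
\label{eq:round}
\lambda_{k+1}=\Pi_D\big[\lambda_k+Q\big(\tfrac\rho2(A\tilde x_k-b)\big)\big],
\end{equation}
where $Q$ rounds each entry to $\Delta\mathbb Z$. Rounding toward zero is a classical remedy for limit cycles in digital filters \cite{cmp}. Combined with the step size $\rho/2$, it preserves the maximum principle exactly.

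\begin{theorem}
\label{thm:word}
(Overflow and Word Length) Suppose that either (a) $Q$ rounds toward zero and $B_{in}\le\Delta^2/(2\rho)$, or (b) $Q$ rounds to nearest and $B_{in}=0$. Then the projection in \eqref{eq:round} never acts, and Assumption~\ref{as:err} holds for every $K$ with $B=3\Delta/\rho$. Consequently, if $N\ge\ell^2$ and
\[
\Delta\le\frac M{3N\sqrt{\ln N\,(\ell^2+\ln N)}},
\]
then $\|A\tilde x_K-b\|_\infty\le CM/(\rho N)$ for all $K\ge C\ell N$.
\end{theorem}

\begin{proof}
By \eqref{eq:inner}, $\|A(\tilde x_k-x_k^\star)\|_\infty\le\Delta/\rho$. Rounding gives $\|\epsilon_{out}^k\|_\infty\le2\Delta/\rho$. This proves the value of $B$.

Suppose that entry $i$ of the rounded increment is $j\Delta$ with $j\ge1$. In both cases $\frac\rho2r_{k,i}\ge j\Delta-\Delta/2\ge j\Delta/2$. Negative entries are symmetric. So each entry of the increment lies between $0$ and $\rho r_{k,i}$, and each entry of the argument of $\Pi_D$ lies between $\lambda_{k,i}$ and $\mu_{k,i}$. By Lemma~\ref{lem:max} and induction, this argument stays within $M$ of $\lambda^\star$, and hence in $D$. The last claim is Theorem~\ref{thm:errors}.
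\end{proof}

A multiplier register therefore needs at most
\[
\log_2N+\tfrac12\log_2\ln N+\tfrac12\log_2\ln(pN)+O(1)
\]
bits, however long the algorithm runs. The situation is different for two's complement truncation, which rounds toward $-\infty$.

\begin{theorem}
\label{thm:trunc}
(Truncation) Let $Q$ round down, let $p\ge3$ be odd and let $M\ge p\Delta$. There is a network problem with linear costs on which \eqref{eq:round}, with $B_{in}=0$, satisfies
\[
\|A\tilde x_k-b\|_\infty\ge\frac{(p-1)\Delta}{4\rho}\qquad\text{for infinitely many }k.
\]
\end{theorem}

\begin{proof}
Choose units so that $\Delta=1$, and write $p=2\nu+1$. Let $A$ be the incidence matrix of a star with center $0$ and $2\nu$ leaves. Group the leaves into pairs, let $\lambda^\star$ take the values $0$ and $1/2$ on each pair, and let its entry at the center be $-M$. Take $b=0$, $f(x)=-\langle\lambda^\star,Ax\rangle$, and a box $\mathcal X$ wide enough to be inactive for all $\lambda\in D$. Then $\lambda^\star$ is optimal. With $d=\lambda_k-\lambda^\star$ and $\bar d$ the mean of its entries, $\rho r_k=\bar d\one-d$.

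Suppose that $\rho\|r_k\|_\infty<\nu/2$. Since $d_0\ge-M$, we have $\bar d>-M-\nu/2$. Leaf $i$ receives the increment $\lfloor a_i\rfloor$, where $a_i=(\bar d-d_i)/2$. If this is negative, the new multiplier exceeds $\bar d-1>-2M$. So the projection raises no leaf. The two numbers $a_i$ of a pair differ by an odd multiple of $1/4$, so their fractional parts sum to at least $1/4$. Hence
\[
\sum_{i\ge1}\lfloor a_i\rfloor\le\sum_{i\ge1}a_i-\frac\nu4=\frac{d_0-\bar d}2-\frac\nu4<0 .
\]
The sum of the leaf multipliers thus drops by at least one. As $D$ is bounded, this cannot happen for all large $k$.
\end{proof}

Each rounding error in this example is smaller than $\Delta$, yet one constraint is violated by an amount proportional to $p\Delta$. So in Theorem~\ref{thm:errors} the bound on the errors alone, without the rest of Assumption~\ref{as:err}, would not suffice.

\section{Worst-Case Examples}
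\label{sec:ex}
In this section we show that quadratic costs on hypercubes attain the bounds of Section~\ref{sec:conv}. Let $f(x)=\sum_jx_j^2/(2c_j)$ with conductances $c_j>0$, let $\Lap=A\operatorname{diag}(c)A^T$, and let $b=-\Lap\lambda^\star$. Take $\mathcal X$ wide enough to be inactive for all $\lambda\in D$, and take $B_{in}=0$. With $R=(I+\rho\Lap)^{-1}$ and $T=(I+R)/2$ we have $r_k=\Lap R(\lambda^\star-\lambda_k)$. As long as the projection is inactive,
\begin{equation}
\label{eq:lin}
\lambda_{k+1}-\lambda^\star=T(\lambda_k-\lambda^\star)+\tfrac\rho2\epsilon_{out}^k,
\qquad
r_K=\Lap RT^K\lambda^\star-\frac\rho2\sum_{k=0}^{K-1}\Lap RT^k\epsilon_{out}^{K-1-k}.
\end{equation}
When $\Lap$ is a graph Laplacian, $T$ is a stochastic matrix.

\begin{lemma}
\label{lem:cube}
Let the graph be a hypercube $\{-1,1\}^d$ in which parallel edges have equal conductance. Suppose that $\nu\ge1$ of the directions have conductance $1/(24\rho K')$, where $K'\ge\nu$. Then, for $0\le k\le K'$, the row of $\Lap RT^k$ at the node $o=(1,\dots,1)$ has $\ell_1$ norm at least $\sqrt\nu/(40\rho K')$.
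\end{lemma}

\begin{proof}
Let $\theta=1/(12\rho K')$. We test the row against the Riesz product $\psi(y)=\prod_j(1+\mathrm iy_j/\sqrt\nu)$, taken over the $\nu$ directions. It satisfies $|\psi|=(1+1/\nu)^{\nu/2}\le5/3$ and
\[
\varphi(t):=(\exp(-t\Lap)\psi)(o)=\big(1+\mathrm i\exp(-\theta t)/\sqrt\nu\big)^\nu .
\]
For $t\ge0$, differentiation gives $|\varphi'(t)|\ge\theta\sqrt\nu\exp(-\theta t)$ and $|\varphi''(t)|\le\frac53(\sqrt\nu+\nu-1)\theta^2\le3\nu\theta^2$.

The matrix $R$ is the expectation of $\exp(-t\Lap)$ at an exponential time $t$ with mean $\rho$. Hence $RT^k=\mathbb E\exp(-S\Lap)$, where $S$ is a sum of $k+1$ independent such times, each of the last $k$ being kept with probability $1/2$. The mean of $S$ is $\rho(1+k/2)\le\frac32\rho K'$, and its standard deviation is $\rho\sqrt{1+3k/4}\le\frac43\rho\sqrt{K'}$. Therefore
\[
|(\Lap RT^k\psi)(o)|=|\mathbb E\varphi'(S)|\ge|\varphi'(\mathbb ES)|-4\nu\theta^2\rho\sqrt{K'}\ge\theta\sqrt\nu\Big(\frac78-\frac13\Big)\ge\frac{\theta\sqrt\nu}2 .
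\]
Division by $5/3$ gives the claim.
\end{proof}

\begin{theorem}
\label{thm:lower}
(Sharpness) (a) For all $p\ge2$ and $K\ge1$, there is a network problem on which Algorithm~\ref{alg} without errors satisfies
\[
\|A\tilde x_K-b\|_\infty\ge\frac{M\sqrt{\min\{K,\lfloor\log_2p\rfloor\}}}{40\rho K}.
\]
(b) Let $p\ge16$, let $N$ be an integer with $\log_2^2p\le N\le p$, and let $B\le2M/(\rho N)$. For every $K\ge N$, there are a network problem and errors obeying Assumption~\ref{as:err} such that
\[
\|A\tilde x_K-b\|_\infty\ge c_0B\sqrt{\ln N\ln p},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

\begin{proof}
In both parts we add isolated nodes to reach $p$ nodes.

(a) Apply Lemma~\ref{lem:cube} with $K'=K$ and $d=\nu=\min\{K,\lfloor\log_2p\rfloor\}$. Let $\lambda^\star$ be $M$ times the sign vector of row $o$ of $\Lap RT^K$, and use \eqref{eq:lin}.

(b) Let $P=\lfloor\frac12\log_2N\rfloor$ and $\nu=\lfloor(\log_2p)/P\rfloor$. Let $K_1,\dots,K_P$ be the $P$ largest powers of two not exceeding $N$. Each is at least $N2^{-P}\ge\sqrt N\ge\nu$. Take a hypercube of dimension $P\nu$ in which the $j$th group of $\nu$ directions has conductance $1/(24\rho K_j)$, and let $\lambda^\star=0$. For $0\le k<N$, let $\epsilon_{out}^{K-1-k}$ be $-B$ times the sign vector of row $o$ of $\Lap RT^k$. Let all other errors vanish.

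Since $T$ is stochastic, $\|\lambda_k\|_\infty\le\rho BN/2\le M$, so Assumption~\ref{as:err} holds. All terms of $r_{K,o}$ in \eqref{eq:lin} are nonnegative. By Lemma~\ref{lem:cube}, those with $K_j/2\le k<K_j$ sum to at least $B\sqrt\nu/160$ for each $j$. Thus $r_{K,o}\ge BP\sqrt\nu/160$. The claim follows from $P\nu\ge\frac12\log_2p$ and $P\ge\frac14\log_2N$.
\end{proof}

Part (a) matches Theorem~\ref{thm:exact} for all $p\ge2$ and $K\ge1$. In the range of part (b), $\ell^2+\ln N$ is of order $\ln p$, so the tolerance on $B$ in \eqref{eq:tol} has the optimal order.

Finally, the condition on the columns of $A$ cannot be dropped. Take a single variable with $A=(\sqrt{p-1},1,\dots,1)^T$, conductance $1/(\rho K\|A\|_2^2)$ and $\lambda^\star=M(0,1,\dots,1)^T$, and run the method without errors. With $t_k=A^T(\lambda^\star-\lambda_k)/\|A\|_2^2$ we have $t_0=M/2$ and $r_k=t_kA/(\rho(K+1))$. The projection can only shorten the positive increments, so $t_{k+1}\ge(1-\frac1{2(K+1)})t_k$ and $t_K\ge M/4$. Hence
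\[
\|r_K\|_\infty\ge\frac{M\sqrt{p-1}}{4\rho(K+1)}.
\]

\section{Conclusion}
\label{sec:concl}
On network problems with separable convex costs, the last iterate of ALM balances every node at the sharp rate $\sqrt{\min\{K,\log p\}}/K$. With rounding toward zero and accurate subproblem solutions the multipliers never saturate, and the size of the network costs only about $\frac12\log_2\log p$ bits per multiplier. With truncation, the violation at one node can be proportional to $p$. Our lower bound on the effect of errors uses the bounded-error model of \cite{zz}. Whether the particular errors produced by rounding toward zero can be as harmful remains open.

\end{document}
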